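\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\FF{\mathbb{F}}
\def\Ac{\mathcal{A}}
\def\Dc{\mathcal{D}}
\def\Ec{\mathcal{E}}
\def\Jc{\mathcal{J}}
\def\Kc{\mathcal{K}}
\def\Pc{\mathcal{P}}
\def\Sc{\mathcal{S}}
\def\Uc{\mathcal{U}}
\def\Abf{\mathbf{A}}
\def\Cbf{\mathbf{C}}
\def\dbf{\mathbf{d}}
\def\qbf{\mathbf{q}}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{The Worst-Case Price of Correlation-Unaware Linear Encoders in Cache-Aided Coded Multicast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Correlation among library files can lower the load of a broadcast caching network. The scheme of Hassanzadeh, Tulino, Llorca and Erkip exploits it by designing both encoders from pairwise correlations. This paper asks how far linear encoders designed from such information can go in the worst case. Consider $n$ receivers with caches of $M\ge1$ files, any demand distribution, and all memoryless binary libraries whose optimal average rate is at most a known $R\in[1,n]$. The decoders know the joint distribution. It is shown that one linear cache encoder, which ignores the correlation, supports rate $O(n^{1/3}R^{2/3})$ on all these libraries. If the multicast encoder is also linear and ignores the correlation, except in deciding when to stop, rate $O(\sqrt{nR})$ is achievable. Both orders are optimal for $R\ge100$, integer $M\ge n$, uniform demands and suitable library sizes, even if the restricted encoder knows all pairwise marginals and the other encoder is arbitrary. In this regime the earlier scheme can need rate $\Omega(n)$.
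\end{abstract}

\section{Introduction}\label{sec:intro}
Receiver caches allow a sender to serve many different requests with one coded transmission. For independent files, the resulting rate-memory trade-off is well understood up to constant factors \cite{man14,man15,ji17,zhang18}. Hassanzadeh, Tulino, Llorca and Erkip \cite{source} showed that correlation among the files brings further gains. In their scheme, CA-RAP/CM, the cache encoder is tuned to a \emph{match matrix} that counts pairs of strongly correlated packets, and the multicast encoder may replace a requested packet by a correlated one. They left order-optimality open.

It is not obvious that the encoders should need to know the correlation at all. In Slepian--Wolf coding \cite{sw73,csiszar82} and in the multicast of correlated sources \cite{ho06}, random linear encoders that know only their rates are optimal, and the joint distribution can be left to the decoders.

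In this paper, we show that caching is different, and we find the worst-case price of not knowing the correlation in each of its two phases. We consider memoryless binary libraries whose optimal rate is at most a known value $R$. Table~\ref{tab:main} lists the results. For constant $R$, a linear cache encoder that does not know the correlation costs a factor $n^{1/3}$, and such a multicast encoder costs a factor $n^{1/2}$. Knowing every pairwise marginal, and hence the match matrix, changes neither exponent. The worst-case rate of CA-RAP/CM can therefore be lowered from order $n$ to order $\sqrt n$, and no further, by linear encoders that use the same information.

\begin{table}[t]
\centering
\caption{Worst-case rate over binary libraries with optimal rate at most $R$, for $100\le R\le n\le M$, integer $M$, and the worst library size and popularity. ``Restricted'' means linear and designed from pairwise marginals, or from none.}
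\label{tab:main}
\begin{tabular}{lll}
\toprule
Cache encoder & Multicast encoder & Rate\\
\midrule
arbitrary & arbitrary & at most $R$\\
restricted & arbitrary & $\Theta(n^{1/3}R^{2/3})$\\
arbitrary & restricted & $\Theta(n^{1/2}R^{1/2})$\\
restricted & restricted & $\Theta(n^{1/2}R^{1/2})$\\
\midrule
\multicolumn{2}{l}{CA-RAP/CM \cite{source}} & $\Omega(n)$\\
\bottomrule
\end{tabular}
\end{table}

The approach of \cite{source} was developed further in \cite{itw16,jsac18}. Schemes based on the Gray--Wyner network were shown in \cite{tit20} to be optimal or near-optimal for two files, and for three files and two receivers. Libraries assembled from independent common blocks were studied in \cite{yang18,wan19}, with exact results under uncoded placement in \cite{wan19}. Inner and outer bounds for general sources appear in \cite{lim17}. These works design their codes for a given correlation structure. To our knowledge, the price of not knowing that structure has not been bounded before.

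Our scheme stores a random linear hash of popularity-based samples of the library. Its analysis rests on a tail bound: whenever \emph{some} scheme has a small rate, the files that are poorly predicted by a random sample have small total popularity. This lets us compete with the optimal rate without characterizing it. The lower bounds rest on a library in which small private patches hide a few uncorrelated files from every fixed linear map.

Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:scheme} gives the scheme and its rate. Sec.~\ref{sec:lower} proves the matching lower bounds and discusses CA-RAP/CM, and Sec.~\ref{sec:conclusion} concludes.

\section{Network Model and Problem Formulation}\label{sec:model}

{\bf Notation:} We write $[n]=\{1,\dots,n\}$. Logarithms are binary, and the constants in $O$, $\Omega$ and $\Theta$ are absolute. The symbol $o(\cdot)$ refers to $F\to\infty$ with all other parameters fixed.

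A sender holds a library $W=(W_1,\dots,W_m)$ of files $W_f\in\FF_2^F$. The $m$ bits at position $i\in[F]$ form a \emph{column}. The columns are i.i.d.\ copies of a vector $w=(w_1,\dots,w_m)$ whose law $P$ on $\FF_2^m$ has uniform one-dimensional marginals and is otherwise arbitrary. There are $n$ receivers on a shared error-free link. Their requests $\dbf=(d_1,\dots,d_n)$ are i.i.d.\ with law $\qbf=(q_1,\dots,q_m)$, where all $q_f>0$, and are independent of $W$. All parties share a uniform random variable $\omega\in[0,1]$, independent of $(W,\dbf)$. A caching scheme has three components:
\begin{itemize}
\item {\bf Cache Encoder:} It computes from $(W,\omega)$ a string $Z_u$ of $\lfloor MF\rfloor$ bits for each receiver $u$.
\item {\bf Multicast Encoder:} It computes from $(\dbf,W,\omega)$ a binary codeword $X$ of variable length $J$.
\item {\bf Multicast Decoders:} Receiver $u$ estimates $W_{d_u}$ from $(\dbf,X,Z_u,\omega)$.
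\end{itemize}

\begin{definition}
A sequence of schemes is \emph{reliable} if the probability that some receiver errs vanishes as $F\to\infty$. Its \emph{rate} is $\limsup\EE[J]/F$.\footnote{As in \cite{tit20}, we average over the library. The supremum over library realizations written in \cite{source} would not distinguish a law of full support from independent files.} Let $R^*(P)$ be the infimum of the rates of reliable sequences, and let
\[
\Pc_R=\{P:R^*(P)\le R\}.
\]
A \emph{design} assigns a reliable sequence to every $P\in\Pc_R$. Its \emph{worst-case rate} is the supremum of their rates.
\end{definition}

\begin{definition}\label{def:unaware}
A design has an \emph{unaware linear cache encoder} if $Z_u=\Abf_uW$ over $\FF_2$, where the matrices $\Abf_u$ depend only on $(n,m,\qbf,M,R,F,\omega)$.

It has an \emph{unaware linear multicast encoder} if $X$ consists of the first $J$ entries of $\Cbf_{\dbf}W$, where $\Cbf_{\dbf}$ depends only on the same data and on $\dbf$. As in a rateless code, the length $J$ may depend on all of these and also on $P$.

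A linear encoder is \emph{pairwise-aware} if its matrices may in addition depend on the laws of all pairs $(w_f,w_g)$.
\end{definition}

The decoders may always depend on $P$. Some restriction such as linearity is needed for unawareness to have a meaning, since an arbitrary encoder could estimate $P$ from the $F$ columns. The cache encoder of \cite{source} is linear and pairwise-aware. So is its multicast encoder, when the refinements are sent as Slepian--Wolf syndromes. Our goal is to find the smallest worst-case rate under each restriction.

We will use without comment that a variable-length codeword satisfies $H(X)\le\EE[J]+\log(e(\EE[J]+1))$.

\section{Hashed RAP Caching and Coded Multicast Delivery (H-RAP/CM)}\label{sec:scheme}
This section presents H-RAP/CM, which combines random popularity-based (RAP) sampling \cite{ji17} with linear hashing. We begin with an informal example that indicates where the exponent $1/3$ comes from.

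\begin{example}\label{ex:main}
Let $n=B^3$ and $m=B^2M$, with uniform demands and large $M$. The library has $M$ \emph{outliers}, which are independent of everything else. Each remaining file is a copy of a master file in which one of $B$ packets is replaced by a private \emph{patch}.

An encoder that knows this can give a third of the cache to each of the master file, the outliers and the patches. Coded multicast then has rate at most $6$. An encoder that cannot locate the outliers has two evident options. It can spread the cache over the whole library, whose entropy is about $BM$ files, and obtain a rate of order $B$. Or it can leave the outliers to be sent uncoded, at rate $nM/m=B$. Both options cost order $n^{1/3}$.
\end{example}

Throughout this section, $M\ge1$ and $1\le R\le n$.

\subsection{Hashed Random Popularity Cache Encoder}
Let $g=(g_1,g_2,\dots)$ be i.i.d.\ with law $\qbf$ and independent of $w$. For an integer $x\in[R,n]$, define
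\[
k(x)=\left\lceil\frac{x^2M}{R}\right\rceil,\qquad
U_x=(g_l,w_{g_l})_{l\le k(x)} .
\]
We call $U_x$ the \emph{sample at scale} $x$, and
\[
\eta_f(x)=H(w_f\mid U_x)\in[0,1]
\]
the \emph{residual entropy} of file $f$. The samples are nested, so $\eta_f(x)$ is nonincreasing in $x$.

The encoder has scales $x_0<\dots<x_L$ and probabilities $\rho_0,\dots,\rho_L$. It proceeds as follows, drawing all random choices from $\omega$.
\begin{enumerate}
\item Each position $i$ receives an independent copy of $g$, which defines its samples at all scales.
\item Each receiver \emph{marks} each position at level $j$ with probability $\rho_j$, all independently.
\item For each position marked by receiver $u$ at level $j$, the library bits in the sample at scale $x_j$ are appended to a list. The cache $Z_u$ consists of $\lfloor MF\rfloor$ uniformly random parities of this list.
\end{enumerate}
Our parameters will depend only on $n$ and $R$, so this encoder is linear and unaware.

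We use the linear form of the Slepian--Wolf theorem \cite{sw73,csiszar82}. Let $(Y_i,S_i)$ be i.i.d.\ and finite-valued, with $Y_i$ a bit string whose length is determined by $S_i$. For any $\epsilon>0$, a decoder that knows the law can reliably recover $Y_1,\dots,Y_F$ from $S_1,\dots,S_F$ and $(H(Y_1|S_1)+\epsilon)F$ uniformly random parities. Take the marks and the sampled indices as side information. Then every receiver recovers all of its marked samples, provided that
\begin{equation}\label{eq:memory}
\sum_{j=0}^L\rho_j\,H(U_{x_j}\mid g)<M .
\end{equation}

\subsection{Layered Coded Multicast Encoder}\label{sec:layered}
Each layer uses the decentralized delivery of Maddah-Ali and Niesen, in the following form.

\begin{lemma}[\cite{man15}]\label{lem:man}
Let each receiver mark each position independently with probability $\rho\in(0,1)$. Suppose that some receivers each want a sequence of $F$ bits, and that each of them knows all the wanted sequences at the positions it has marked. Then XORs of these bits serve them at rate at most $1/\rho$. If the sequences are independent of the marks, and each is i.i.d.\ with entropy at most $\sigma>0$ per bit, then rate $\sigma/\rho$ suffices.
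\end{lemma}

\begin{proof}
Let $I_\Ac$ be the set of positions marked by exactly the receivers in $\Ac\subseteq[n]$. For each nonempty $\Ac$, send the XOR, over $u\in\Ac$, of the sequence wanted by $u$ (if any) restricted to $I_{\Ac\setminus\{u\}}$, padded with zeros. Each participating $u\in\Ac$ can cancel all terms but its own. The rate is
\[
\sum_{l=1}^n\binom nl\rho^{l-1}(1-\rho)^{n-l+1}<\frac1\rho .
\]
For the last claim, first compress each term by a fixed-length source code of rate slightly above $\sigma$.
\end{proof}

For the layered encoder, set
\begin{equation}\label{eq:param}
x_j=4^j\big\lceil(nR^2)^{1/3}\big\rceil,\quad
\rho_j=\frac{1}{8(j+1)(j+2)x_j},
\end{equation}
and let $L$ be the largest index with $x_L\le n$. Then $R\le x_0\le n$ and $x_L>n/4$.

This encoder knows $P$. At each position it computes the most likely value $\hat w_f^{(j)}$ of $w_f$ given $U_{x_j}$, and writes $w_f=\sum_{j=0}^{L+1}\Delta_f^{(j)}$ over $\FF_2$, where
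\begin{align*}
\Delta_f^{(0)}&=\hat w_f^{(0)},\qquad \Delta_f^{(L+1)}=w_f+\hat w_f^{(L)},\\
\Delta_f^{(j+1)}&=\hat w_f^{(j+1)}+\hat w_f^{(j)}\qquad(0\le j<L).
\end{align*}
For $j\le L$, the bit $\Delta_f^{(j)}$ is a function of $U_{x_j}$. A receiver therefore knows it, for every $f$, at the positions it has marked at level $j$. The layers are delivered as follows.
\begin{itemize}
\item Layer $0$ is sent to all receivers by Lemma~\ref{lem:man}, using the level-$0$ marks.
\item In layer $j+1$, for $0\le j<L$, receiver $u$ is \emph{light} if $\eta_{d_u}(x_j)\le8^{-j}$, and \emph{heavy} otherwise. The light receivers are served by Lemma~\ref{lem:man}, using the level-$(j+1)$ marks. The sequence of each heavy receiver is compressed and sent separately.
\item Layer $L+1$ is compressed and sent separately for each receiver.
\end{itemize}

\subsection{Unaware Coded Multicast Encoder}\label{sec:blind}
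For the second encoder, the caches use a single scale $x=\lceil\sqrt{nR}\,\rceil\in[R,n]$, with $\rho=1/(8x)$.

The codeword starts with the XORs of Lemma~\ref{lem:man}, applied to the requested files themselves. A stream of independently generated parities follows. To generate one, pick a uniformly random position, let $I_\Ac$ be the class that contains it, and output a uniformly random parity of the bits of the requested files on $I_\Ac$. None of these linear maps depends on $P$. The stream stops after
\[
\Big\lceil\Big(\sum_{u=1}^n\eta_{d_u}(x)+1\Big)F\Big\rceil
\]
parities.

With probability tending to one, every class has size linear in $F$ and receives its proportional share of the parities, up to $o(F)$. A receiver in $\Ac$ knows the samples on $I_\Ac$. Given them, the requested bits have entropy at most $\sum_u\eta_{d_u}(x)$ per position. By the Slepian--Wolf theorem, each receiver recovers \emph{all} requested files at the positions it has marked. It then obtains the rest of its own file from the XORs.

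\subsection{Performance of H-RAP/CM}

\begin{theorem}\label{thm:upper}
Let $M\ge1$ and $1\le R\le n$, and let $m$ and $\qbf$ be arbitrary. Over the class $\Pc_R$ of memoryless binary libraries:
\begin{enumerate}
\item[(a)] The design of Sec.~\ref{sec:layered}, whose cache encoder is unaware and linear, has worst-case rate $O(n^{1/3}R^{2/3})$.
\item[(b)] The design of Sec.~\ref{sec:blind}, whose two encoders are unaware and linear, has worst-case rate at most $28\sqrt{nR}$.
\end{enumerate}
\end{theorem}

The first step is the cut-set argument of \cite{man14}, used for correlated files in \cite{itw16}. As in \cite{ji17,zhang18}, we apply it to the receivers that request from a subset of the library. For nonempty $\Sc\subseteq[m]$, write $q(\Sc)=\sum_{f\in\Sc}q_f$. Let $h_\Sc(k)$ be the average of $H(w_{f_1},\dots,w_{f_k})$ over i.i.d.\ indices $f_l$ with law $\qbf(\cdot|\Sc)$.

\begin{lemma}\label{lem:cut}
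For every $P$, every integer $s$ with $1\le s\le nq(\Sc)$, and every $k\ge1$,
\[
h_\Sc(k)\le sM+2R^*(P)\lceil k/s\rceil .
\]
\end{lemma}

\begin{proof}
Take a reliable sequence of finite rate $R'$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ \cite{kaas80}. So the event $\Ec$ that at least $s$ receivers request from $\Sc$ has probability at least $1/2$.

Draw $\dbf$ conditioned on $\Ec$, and let $\Uc$ be a uniformly random $s$-subset of those receivers. Both $\Ec$ and $\Uc$ depend on $\dbf$ only through the indicators of $\{d_u\in\Sc\}$. Given $\Uc$, the requests of its members are therefore i.i.d.\ with law $\qbf(\cdot|\Sc)$.

Now draw $t=\lceil k/s\rceil$ copies of $\dbf$, independently given $\Uc$. Each copy has vanishing error probability and expected codeword length at most $2R'F+o(F)$. The $s$ caches of $\Uc$ and the $t$ codewords reliably determine $st\ge k$ files with i.i.d.\ indices. Fano's inequality, conditioned on $\omega$, $\Uc$ and the demands, gives
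\[
Fh_\Sc(k)\le sMF+2tR'F+o(F).
\]
Let $F\to\infty$, and then $R'\to R^*(P)$.
\end{proof}

The next lemma is the main step. The average residual entropy decays like $1/x$. The contribution of the files above a fixed threshold decays like $1/x^2$, down to a floor of order $R/n$.

\begin{lemma}\label{lem:tail}
Let $P\in\Pc_R$, let $x\in[R,n]$ be an integer, and let $\theta>0$. Then
\begin{align}
H(U_x\mid g)&\le7xM,\label{eq:size}\\
\sum_fq_f\eta_f(x)&\le\frac{11R}{x},\label{eq:mean}\\
\sum_{f:\,\eta_f(x)>\theta}q_f\eta_f(x)&\le\frac{49R^2}{\theta x^2}+\frac{8R}{n}.\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
Write $k=k(x)$ and $\eta_f=\eta_f(x)$. Lemma~\ref{lem:cut} with $\Sc=[m]$ and $s=x$ gives
\[
H(U_x|g)\le xM+2R\Big(\frac kx+1\Big)\le3xM+\frac{2R}{x}+2R,
\]
which is at most $7xM$.

We claim that, for every $\Sc\subseteq[m]$ with $p=q(\Sc)$,
\begin{equation}\label{eq:subset}
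\sum_{f\in\Sc}q_f\eta_f\le\frac{7R\sqrt p}{x}+\frac{4R}{n}.
\end{equation}
The left side is at most $p$, so this holds if $x\sqrt p\le R$ or $pn<1$. Otherwise let $s=\lfloor\min\{x\sqrt p,\,pn\}\rfloor\ge1$.

Let $K\sim\mathrm{Bin}(k,p)$ count the sampled indices that lie in $\Sc$. Given $K$, these indices are i.i.d.\ with law $\qbf(\cdot|\Sc)$. Discarding the rest of the sample can only increase the residual entropies. Also, the increments of $h_\Sc$ are nonincreasing, since conditioning reduces entropy. Hence
\begin{align*}
\sum_{f\in\Sc}\frac{q_f}{p}\eta_f
&\le\EE\big[h_\Sc(K+1)-h_\Sc(K)\big]\\
&\le\EE\Big[\frac{h_\Sc(K+1)}{K+1}\Big]
\le\frac{sM+2R}{kp}+\frac{2R}{s}.
\end{align*}
The last step uses Lemma~\ref{lem:cut} and $\EE[1/(K+1)]\le1/(kp)$. Multiply by $p$. Since $R<x\sqrt p$ and $M\ge1$,
\[
\frac{sM+2R}{k}\le\frac{3x\sqrt p\,M}{x^2M/R}=\frac{3R\sqrt p}{x}.
\]
Since $s\ge\frac12\min\{x\sqrt p,pn\}$, we also have $2Rp/s\le4R\sqrt p/x+4R/n$. This proves \eqref{eq:subset}.

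Taking $\Sc=[m]$ gives \eqref{eq:mean}. For \eqref{eq:tail}, take $\Sc=\{f:\eta_f>\theta\}$ and let $Q$ be the left side of \eqref{eq:tail}. Then $p\le Q/\theta$, so
\[
Q\le\frac{7R}{x\sqrt\theta}\sqrt Q+\frac{4R}{n}
\le\frac Q2+\frac{49R^2}{2\theta x^2}+\frac{4R}{n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:size}, the left side of \eqref{eq:memory} is at most $7M/8$ in both designs. So both are reliable.

For (b), Lemma~\ref{lem:man} and \eqref{eq:mean} bound the rate by
\[
8x+\frac{11nR}{x}+1\le28\sqrt{nR}.
\]

For (a), let $\varphi(z)=z\log(4/z)$, with $\varphi(0)=0$. On $[0,1]$, this function is increasing and concave, and $\varphi(z)/z$ is decreasing. The binary entropy function lies between $2\min\{z,1-z\}$ and $\varphi(z)$. The first of these bounds gives $\PP(\hat w_f^{(j)}\ne w_f)\le\eta_f(x_j)/2$. Thus $\PP(\Delta_f^{(j+1)}=1)\le\eta_f(x_j)$, and
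\[
H\big(\Delta_f^{(j+1)}\big)\le\varphi(\eta_f(x_j)),\qquad0\le j\le L.
\]

Layer $0$ costs at most $1/\rho_0=16x_0$. For $0\le j<L$, the light receivers of layer $j+1$ cost at most
\[
\frac{\varphi(8^{-j})}{\rho_{j+1}}=32(3j+2)(j+2)(j+3)\,2^{-j}x_0 .
\]
For $z>8^{-j}$ we have $\varphi(z)\le(3j+2)z$. By \eqref{eq:tail} and $nR^2\le x_0^3$, the expected cost of the heavy receivers is at most
\[
(3j+2)\Big(\frac{49nR^2\,8^j}{16^jx_0^2}+8R\Big)
\le(3j+2)\Big(\frac{49x_0}{2^j}+8R\Big).
\]
By concavity, the expected cost of layer $L+1$ is at most $n\varphi(z)$, where $z=\sum_fq_f\eta_f(x_L)\le44R/n$. Considering $z\le R/n$ and $z>R/n$ separately gives $n\varphi(z)\le44R\log(4n/R)$.

Finally, $L\le\log(n/R)$. Summing over the layers, the rate is
\[
O\big(x_0+R\log^2(4n/R)\big)=O(n^{1/3}R^{2/3}).\qedhere
\]
\end{proof}

\section{Lower Bounds and Discussions}\label{sec:lower}

\begin{theorem}\label{thm:lower}
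Let $100\le R\le n$, let $M\ge n$ be an integer, and let the demands be uniform. Over the class $\Pc_R$:
\begin{enumerate}
\item[(a)] For some $m\le nM$, every design with a pairwise-aware linear cache encoder has worst-case rate at least $n^{1/3}R^{2/3}/120$, whatever its multicast encoder.
\item[(b)] For $m=16nM$, every design with a pairwise-aware linear multicast encoder has worst-case rate at least $\sqrt{nR}/704$, whatever its cache encoder.
\end{enumerate}
\end{theorem}

\subsection{A Library with Hidden Outliers}
We use a memoryless, pairwise independent version of Example~\ref{ex:main}. Fix integers $N\le m$ and $B\ge1$. Let $r=\lceil\log(m+1)\rceil$, and fix distinct nonzero vectors $a_1,\dots,a_m\in\FF_2^r$.

A member $P_{\Sc,\tau}$ of the family is specified by a set $\Sc\subseteq[m]$ of $N$ outliers and a map $\tau:[m]\to[B]$. To generate a column, draw $T\in[B]$, $V\in\FF_2^r$ and bits $\nu_1,\dots,\nu_m$, uniformly and independently, and set
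\[
w_f=\begin{cases}
\nu_f,&f\in\Sc\ \text{ or }\ \tau(f)=T,\\
\langle a_f,V\rangle,&\text{otherwise.}
\end{cases}
\]
Given $T$, any two coordinates are independent and uniform. All members thus have the same pairwise marginals, and \emph{a pairwise-aware encoder uses the same matrices for the whole family}.

Let $\Gamma=(T_i,V_i)_{i\in[F]}$. The bits of file $f$ at the positions with $T_i=b$ form \emph{packet} $(f,b)$, and packet $(f,\tau(f))$ is the \emph{patch} of $f$.

\begin{lemma}\label{lem:aware}
If $r+\lceil\log B\rceil\le M/3$, then
\[
R^*(P_{\Sc,\tau})\le\frac{3N}{M}+\frac{3m}{B^2M}.
\]
The hypothesis holds if $M\ge100$, $m\le16M^2$ and $B\le M$.
\end{lemma}

\begin{proof}
The sender draws $\Gamma$ from its conditional law given $W$, and stores it in one third of every cache.

The second third stores all $N$ outlier bits at positions marked with probability just below $M/(3N)$. By Lemma~\ref{lem:man}, the outliers can be delivered at any rate above $3N/M$.

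There are at most $m$ remaining patches. With probability tending to one, they can be padded to a common length $F/B+o(F)$. The last third treats them in the same way, with marking probability just below $BM/(3m)$. They can then be delivered at any rate above $\frac1B\cdot\frac{3m}{BM}$. If a marking probability would exceed one, that part is stored in full.

For the last claim, $r+\lceil\log B\rceil\le3\log M+7\le M/3$.
\end{proof}

The next lemma says that the patches prevent a fixed linear map from revealing much about many potential outliers. Using small noise to hide a few large coordinates from a linear sketch is familiar from lower bounds for sparse recovery \cite{price11}. We write $W_\Dc=(W_f)_{f\in\Dc}$.

\begin{lemma}\label{lem:mask}
Let $\Abf$ be a binary matrix with $mF$ columns and at most $\Lambda F$ rows. There are weights $y_f\in[0,1]$, determined by $\Abf$, with $\sum_fy_f\le B\Lambda$ and the following property. For all fixed $\Dc\subseteq\Sc$, if $\tau$ is uniformly random and $W$ is drawn from $P_{\Sc,\tau}$, then
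\[
I(W_\Dc;\Abf W\mid\Gamma,\tau)\le F\sum_{f\in\Dc}y_f .
\]
\end{lemma}

\begin{proof}
For a set $\Jc$ of library bits, let $\rk(\Jc)$ be the rank of the corresponding columns of $\Abf$. The increment
\[
\rk(\Jc'|\Jc)=\rk(\Jc\cup\Jc')-\rk(\Jc)
\]
is nonincreasing in $\Jc$ and subadditive in $\Jc'$. Let $\Kc_f$ be the union of the packets $(l,\tau(l))$ over $l\le f$, with $\Kc_0=\emptyset$, and define
\[
y_f=\frac1F\,\EE_{\Gamma,\tau}\big[\rk(\text{file }f\mid\Kc_{f-1})\big]\in[0,1].
\]
This does not involve $\Sc$ or $\Dc$. Since $\tau(f)$ is uniform and independent of $(\Gamma,\Kc_{f-1})$,
\begin{align*}
Fy_f&\le\sum_{b=1}^B\EE\big[\rk(\text{packet }(f,b)\mid\Kc_{f-1})\big]\\
&=B\,\EE\big[\rk(\Kc_f)-\rk(\Kc_{f-1})\big].
\end{align*}
The sum over $f$ telescopes, and gives $\sum_fy_f\le B\Lambda$.

Now fix $(\Gamma,\tau)$. Let $\Jc$ consist of all bits of outliers and patches. These bits are i.i.d.\ uniform, and all other bits are constant. The mutual information between $W_\Dc$ and $\Abf W$ therefore equals $\rk(\Jc)-\rk(\Jc^-)$, where $\Jc^-$ is $\Jc$ without the files in $\Dc$.

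Add those files back to $\Jc^-$ in increasing order of index. When file $f$ is added, the current set contains $\Kc_{f-1}$. So the rank grows by at most $\rk(\text{file }f\mid\Kc_{f-1})$. Sum over $f\in\Dc$ and average over $(\Gamma,\tau)$.
\end{proof}

In both proofs below, $R'$ is the worst-case rate of the design, which we may assume finite. The family is finite and will lie in $\Pc_R$. So, uniformly over its members, the error probability vanishes and $\EE[J]\le R'F+o(F)$.

\subsection{Restricted Cache Encoder}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $\kappa=\lfloor R/6\rfloor$, and set
\begin{align*}
B&=\lfloor(n/\kappa)^{1/3}\rfloor,& N&=\kappa M,\\
m&=\kappa MB^2,& s&=\lfloor\kappa B/2\rfloor .
\end{align*}
Then $m\le nM$ and $1\le B\le M$. By Lemma~\ref{lem:aware}, every member has $R^*\le6\kappa\le R$.

Draw $\Sc$, $\tau$ and $\dbf$ uniformly and independently. Let $\Ec$ be the event that at least $s$ distinct outliers are requested. Reveal the requests in order. While fewer than $s\le N/2$ outliers have appeared, the next request is a new outlier with probability at least $N/(2m)=1/(2B^2)$. Since $s\le n/(2B^2)$, the binomial bound of \cite{kaas80} gives $\PP(\Ec)\ge1/2$.

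On $\Ec$, let $\Uc$ be the first $s$ receivers that request a new outlier, and let $\Dc$ be the set of their requests. Stack the matrices $\Abf_u$, $u\in\Uc$, into a matrix $\Abf$ with at most $sMF$ rows. This matrix, and hence its weights in Lemma~\ref{lem:mask}, depend only on $(\Uc,\omega)$.

Relabeling the files preserves the law of $(\Sc,\dbf)$ and changes neither $\Ec$ nor $\Uc$. Given $\Ec$, $\Uc$ and $\omega$, the set $\Dc$ is therefore a uniform $s$-subset of $[m]$. It follows that
\begin{equation}\label{eq:ya}
\EE\Big[\sum_{f\in\Dc}y_f\,\Big|\,\Ec\Big]\le\frac sm\,BsM=\frac{s^2}{\kappa B}\le\frac s2 .
\end{equation}

Fix $(\Sc,\dbf,\omega)$ in $\Ec$. The map $\tau$ is still uniform. Given $(\Gamma,\tau)$, the files $W_\Dc$ have entropy $sF$, so
\begin{align*}
sF\le{}&I(W_\Dc;\Abf W|\Gamma,\tau)+H(X|\Gamma,\tau)\\
&+H(W_\Dc|\Abf W,X,\Gamma,\tau).
\end{align*}
Average this over $\Ec$. The last term is $o(F)$ by Fano's inequality, because the receivers in $\Uc$ decode $W_\Dc$ from $\Abf W$ and $X$. The first term is at most $sF/2$ by Lemma~\ref{lem:mask} and \eqref{eq:ya}. Hence $\EE[J|\Ec]\ge sF/2-o(F)$, and
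\[
R'\ge\frac s4\ge\frac{\kappa B}{16}\ge\frac{n^{1/3}\kappa^{2/3}}{32}\ge\frac{n^{1/3}R^{2/3}}{120},
\]
where the last step uses $\kappa\ge R/7$.
\end{proof}

\subsection{Restricted Multicast Encoder}
The roles are now exchanged: we use one cache and many codewords. The additional difficulty is that the matrices depend on the requests and the lengths depend on $P$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Set
\begin{align*}
t&=4M,\qquad N=4t,\qquad m=4nt,\\
B&=\big\lceil\sqrt{96n/R}\,\big\rceil,\qquad\ell=\frac{n}{8B}.
\end{align*}
Then $m\le16M^2$ and $B\le M$. By Lemma~\ref{lem:aware}, every member has $R^*\le48+48n/B^2\le R$.

We generate $t$ demand vectors $\dbf^1,\dots,\dbf^t$ and a member of the family as follows. Independently for each receiver $u$, let $(d_u^1,\dots,d_u^t)$ be a uniformly random sequence of distinct files, and let $\Dc_u$ be the set of these files. Pick a receiver $v$ uniformly and independently. Let $\Sc$ be a uniformly random $N$-set containing $\Dc_v$, and let $\tau$ be uniform and independent of all this.

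\emph{Step 1: the probability of a long codeword.}
Fix $i\in[t]$. Given $v$, the set $\Sc$ is uniform, $d_v^i$ is uniform in $\Sc$, and the other entries of $\dbf^i$ are independent and uniform. Compare this with the \emph{reference law}, in which $\Sc$ and $\dbf^i$ are independent and uniform. The likelihood ratio of $(\Sc,\dbf^i)$ is
\[
K=\frac1n\sum_{u=1}^n\frac mN\,\mathbf 1\{d_u^i\in\Sc\}=\big|\{u:d_u^i\in\Sc\}\big| .
\]
Since $K\le n$, the error probability for $\dbf^i$ still vanishes. Under the reference law, $K\sim\mathrm{Bin}(n,1/n)$, so $\EE[K^2]\le2$. Under the same law, Markov's inequality gives $\PP(J>\ell F)\le R'/\ell+o(1)$.

Let $G$ be the set of indices $i$ for which the codeword for $\dbf^i$ has length at most $\ell F$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:good}
\EE|G|\ge t\big(1-\sqrt{2R'/\ell}\,\big)-o(1).
\end{equation}

\emph{Step 2: the information in short codewords.}
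Stack the first $\lfloor\ell F\rfloor$ rows of each $\Cbf_{\dbf^i}$ (all rows, if there are fewer) into a matrix $\Abf$. It depends only on the demands and $\omega$, which are independent of $v$. Its weights satisfy $\sum_fy_f\le Bt\ell=nt/8$.

Let $\mu_f=|\{u:f\in\Dc_u\}|\sim\mathrm{Bin}(n,t/m)$. Since $0\le y_f\le1$, we have $\mu_fy_f\le y_f+\binom{\mu_f}{2}$. Therefore
\begin{align}
\EE\sum_{f\in\Dc_v}y_f&=\frac1n\,\EE\sum_f\mu_fy_f\notag\\
&\le\frac t8+\frac mn\cdot\frac{n^2t^2}{2m^2}=\frac t4 .\label{eq:yb}
\end{align}

\emph{Step 3: decoding at receiver $v$.}
Let $\Xi$ collect $\Sc$, $\tau$, $\Gamma$, $\omega$, $v$ and the demands. It determines all codeword lengths, and hence $G$. Given $\Xi$, each codeword with index in $G$ is a function of $\Abf W$. From $Z_v$ and $\Abf W$, receiver $v$ thus reliably decodes $|G|$ distinct outliers in $\Dc_v$. By Fano's inequality, Lemma~\ref{lem:mask} and \eqref{eq:yb},
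\begin{align*}
F\,\EE|G|&\le I(W_{\Dc_v};Z_v,\Abf W\mid\Xi)+o(F)\\
&\le MF+I(W_{\Dc_v};\Abf W\mid\Xi)+o(F)\\
&\le tF/2+o(F).
\end{align*}
Together with \eqref{eq:good}, this gives $R'\ge\ell/8=n/(64B)$. The claim follows from $B\le11\sqrt{n/R}$.
\end{proof}

\subsection{Consequences for CA-RAP/CM}
Consider the family used for Theorem~\ref{thm:lower}(b). Any two files are independent. The caching distribution, the clusters and the refinement lengths of CA-RAP/CM depend on the library only through entropies of pairs of packets. Its rate on this family thus equals its rate on $m$ independent files, and is at least the optimal rate $R_{\rm ind}$ for such files.

For independent files, $h_{[m]}(k)$ is the expected number of distinct indices among $k$ draws, which is at least $k-k^2/(2m)$. Lemma~\ref{lem:cut} with $s=n$ and $k=nt=m/4$ gives
\[
\tfrac78\,nt\le nM+2tR_{\rm ind},\qquad\text{so}\qquad R_{\rm ind}\ge\frac{5n}{16}.
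\]
For $R=100$, CA-RAP/CM therefore has rate $\Omega(n)$ on libraries whose optimal rate is at most $100$. Theorem~\ref{thm:upper} lowers the worst-case rate to $O(\sqrt n)$ with two unaware linear encoders, and to $O(n^{1/3})$ once the multicast encoder knows $P$. By Theorem~\ref{thm:lower}, no caching distribution or linear placement computed from the match matrix can guarantee less than order $n^{1/3}$. Likewise, no cluster coloring or linear index code computed from pairwise marginals can guarantee less than order $\sqrt n$.

\begin{remark}
The proofs use the vectors $a_f$ only through their dimension $r$, and to make the marginals agree across the family. Choose them so that any $k$ are linearly independent, which a Vandermonde matrix achieves with $r=k\lceil\log(m+1)\rceil$. Theorem~\ref{thm:lower} then holds for linear encoders that know all $k$-dimensional marginals, provided that $r+\lceil\log B\rceil\le M/3$. For unaware encoders, all the $a_f$ may instead be equal, so the bounds already hold for patched copies of one master file together with outliers.
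\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have measured what knowledge of the correlation is worth to linear encoders in each phase of a caching scheme. Over memoryless binary libraries with optimal rate at most a known $R$, and in the regime of Theorem~\ref{thm:lower}, the best worst-case rate is $\Theta(n^{1/3}R^{2/3})$ when the cache encoder lacks this knowledge. It is $\Theta(\sqrt{nR})$ when the multicast encoder lacks it. Pairwise correlations do not improve either order.

We have not optimized the constants or the decoding complexity. The tight dependence on $M$ for small caches remains open. The proof of Theorem~\ref{thm:upper}(a) uses binary symbols to bound the entropy of a prediction error, and we do not know whether the exponent $1/3$ holds uniformly over all alphabets.

\end{document}
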